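# Optimal Differentially Private Low Rank Approximation under Every Unitarily Invariant Adjacency

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax additive error of differentially private rank-$k$ approximation of a $d\times d$ positive semidefinite matrix. Adjacency of inputs may be defined by any unitarily invariant norm, and the error may be measured in any such norm. The result covers every $k\le d$, every $\epsilon\le1$ and every $\delta\le(\epsilon/d)^2$, including $\delta=0$. It needs no eigengap and no bound on the input. In the model of Kapralov and Talwar, where both norms are spectral, the optimal error is $\Theta(\min\{kd,\sqrt{kd\log(1/\delta)}\}/\epsilon)$. Our mechanism outputs a positive semidefinite matrix and, in exact arithmetic, costs $k$ eigendecompositions. For spectral norm error we also show that the rank need not be fixed in advance: one private release contains an approximation for every $k$, each with error of the optimal order.

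## 1 Introduction

Covariance matrices are routinely computed from medical, financial and behavioral records, and are then summarized by principal component analysis (PCA). Differential privacy (DP) limits what such a summary reveals about one individual (Dwork et al. 2006). It does so by randomizing the output, and the basic question is how much accuracy must be given up.

The literature on private PCA is divided in three ways. The first is the notion of privacy, which is either pure, $(\epsilon,0)$, or approximate, $(\epsilon,\delta)$. The second is the stage of randomization. Input perturbation publishes one noisy matrix, which serves every rank $k$. Other methods fix $k$ and randomize the computation of the eigenspace.

The third is the definition of adjacent matrices. An individual who owns one unit vector changes the matrix by $O(1)$ in nuclear norm. An individual who owns many vectors may change it in every direction, and then a bound in spectral norm is natural. Jiang, Xie and Zhang (2016) pointed out that this choice governs the dependence on the rank: the packing lower bound for pure DP is $d/\epsilon$ in the first case and $kd/\epsilon$ in the second. They also proposed a general framework in which the noise is chosen according to norms of the difference between adjacent matrices, and they stressed the flexibility of a release that does not depend on $k$.

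This suggests two questions. For a given definition of adjacency, what is the optimal error at rank $k$? And does it cost more to serve all ranks at once? We answer the first for all unitarily invariant adjacency and error norms, and the second for spectral norm error.

### 1.1 Related Work

Kapralov and Talwar (2013) studied spectral adjacency under pure DP. They proved the lower bound $\Omega(kd/\epsilon)$. Their algorithm has an error term proportional to the top eigenvalue, which must be of order at least $k^3d/\epsilon$. Hardt and Price (2014) used the noisy power method to obtain $\tilde O(k^{3/2}d/\epsilon)$ for pure DP and $\tilde O(\sqrt{kd\log(1/\delta)}/\epsilon)$ for approximate DP. These expressions omit factors that depend on the spectrum and diverge as the eigengap closes, and the output has rank $2k$. They are the best bounds we know of in this model.

More is known when adjacent inputs differ in one record. Chaudhuri, Sarwate and Sinha (2012) used the exponential mechanism, and Dwork et al. (2014) analyzed Gaussian input perturbation. For nuclear adjacency and pure DP, d'Orsi and Novikov (2025) released the whole matrix with spectral error $O(d/\epsilon)$. Then d'Orsi, Novikov and McKelvie (2026) proved matching bounds in all Schatten norms, including the dependence on the trace of the input. Releasing the whole matrix accurately is too expensive under other adjacencies. Under spectral adjacency and pure DP it costs $\Omega(d^2/\epsilon)$, by Theorem 5 with $k=d$.

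Jiang, Xie and Zhang (2016) add one Wishart matrix to the input. As is known, this is not $(\epsilon,0)$-DP. The event that the output fails to dominate $xx^T$ is impossible on input $xx^T$ and possible on input $0$. With enough degrees of freedom, Wishart noise does give approximate DP (Sheffet 2015). We use a difference of two Wishart matrices, as an easily sampled substitute for the noise of d'Orsi and Novikov.

Several of our tools have earlier sources. Adding a random linear term to an objective is due to Chaudhuri, Monteleoni and Sarwate (2011). Neel et al. (2020) applied it to nonconvex losses on discrete subsets of a sphere. The resulting problem here is a trust-region subproblem (Moré and Sorensen 1983). Our lower bound is a tracing argument (Bun, Ullman and Vadhan 2014; Dwork et al. 2015), combined with group privacy as in Steinke and Ullman (2016). Our sensitivity resembles the expression of Montgomery-Smith (1990) for the tails of Rademacher sums.

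### 1.2 Contribution and Organization

Throughout the paper,
$$d\ge2,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le(\epsilon/d)^2,\qquad L=\log(1/\delta)\in(1,\infty].$$
To each unitarily invariant adjacency norm we attach explicit numbers $\alpha_1\le\dots\le\alpha_d$ (Definition 2). We prove the following.

- In every unitarily invariant error norm $\mathcal E$, the minimax expected excess error at rank $k$ is $\Theta(\alpha_k\,\mathcal E(I_k))$. One mechanism attains it for all $\mathcal E$ (Theorems 1, 4 and 5).
- One $(\epsilon,\delta)$-DP release gives a list of approximations whose excess spectral errors are $O(\alpha_k)$ for all $k$ simultaneously. No logarithmic factor is lost (Theorems 2 and 6).

**Table 1.** The order of $\epsilon\alpha_k$, that is, $\epsilon$ times the optimal excess spectral error. Here $r=\min\{k,\lceil L/d\rceil\}$.

| Adjacency norm | $\delta=0$ | $0\le\delta\le(\epsilon/d)^2$ |
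|---|---|---|
| Nuclear | $d$ | $\sqrt{d\min\{L,d\}}$ |
| Schatten $p\in[1,2]$ | $k^{1-1/p}d$ | $r^{1-1/p}\sqrt{d\min\{L,d\}}$ |
| Frobenius | $\sqrt k\,d$ | $\sqrt{d\min\{L,kd\}}$ |
| Schatten $p\ge2$ | $k^{1-1/p}d$ | $k^{1/2-1/p}\sqrt{d\min\{L,kd\}}$ |
| Spectral | $kd$ | $\sqrt{kd\min\{L,kd\}}$ |

The upper bounds apply to any dataset model in which one individual changes the matrix by at most one in the adjacency norm. The lower bound is for matrix adjacency with unrestricted positive semidefinite inputs. We do not claim it for narrower dataset models or for inputs of bounded trace.

Section 2 gives definitions and Section 3 the algorithms. Section 4 contains the privacy and utility guarantees, and Section 5 concludes. Longer proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Singular values are $s_1\ge s_2\ge\cdots$. For symmetric $X$, the positive and negative parts are $X_+$ and $X_-$. For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$, with the spectral norm in place of $|\cdot|$ for a random matrix. The letters $C,c$ denote positive universal constants that may change between lines. The constants $C_0,C_1$ are fixed.

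The input $A$ is a real positive semidefinite (PSD) $d\times d$ matrix. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, we set $\lambda_{d+1}=0$, and $A_k$ is its best rank-$k$ approximation. Both $\mathcal N$ and $\mathcal E$ are unitarily invariant norms, applied to smaller matrices after padding with zeros. By Ky Fan dominance, such norms are monotone under weak majorization of singular values.

**Definition 1.** PSD matrices $A,A'$ are *adjacent* if $\mathcal N(A-A')\le1$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(A')\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(A)\in\mathcal S]+\delta$$
for all adjacent $A,A'$ and all events $\mathcal S$.

**Definition 2.** Let $r=\min\{k,\lceil L/d\rceil\}$. The *rank-$k$ sensitivity* and the *error scale* are
$$S_k=\max_{\mathcal N(\Delta)\le1}\Big[\Big(\sum_{i\le r}s_i(\Delta)\Big)^2+r\sum_{r<i\le k}s_i(\Delta)^2\Big]^{1/2},\qquad \alpha_k=\frac{S_k\sqrt{d\min\{L,d\}}}{\epsilon}.$$

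Replacing the first $r$ singular values by their mean, and deleting those after the $k$th, does not increase $\mathcal N$. Hence
$$S_k=\sqrt r\,\max\{\|x\|_2:\ x_1=\dots=x_r\ge\dots\ge x_k\ge0,\ \mathcal N(\operatorname{diag}x)\le1\}.\tag{1}$$
For the Schatten $p$-norm this equals $r^{1-1/p}$ if $p\le2$, and $\sqrt r\,k^{1/2-1/p}$ if $p\ge2$. Since $r\min\{L,d\}$ is within a factor 2 of $\min\{L,kd\}$, Table 1 follows.

**Lemma 1.** (a) $\alpha_k$ is nondecreasing in $k$, and $\alpha_k/k$ is nonincreasing.

(b) Every symmetric $\Delta$ with $\mathcal N(\Delta)\le1$ is a sum of symmetric matrices $\Delta_1+\Delta_2+\Delta_3$ with
$$\|\Delta_1\|_*\le S_k,\qquad\|\Delta_2\|_F\le S_k/\sqrt r,\qquad\|\Delta_3\|\le S_k/\sqrt{rk}.$$
If $L<d$ we may take $\Delta_1=0$. If $L\ge kd$ we may take $\Delta_2=0$.

*Proof.* (a) Fix $\Delta$, and let $f(k)$ be the quantity maximized in Definition 2. For $k\le\lceil L/d\rceil$, $f(k)$ is a partial sum of a nonincreasing sequence. For $k\ge\lceil L/d\rceil$, the same is true of $f(k)^2$. In both ranges $f(k)$ is nondecreasing and $f(k)/k$ is nonincreasing.

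(b) Order the eigenvalues of $\Delta$ by absolute value, and split after positions $r$ and $k$. The last bound follows from $S_k^2\ge rk\,s_k(\Delta)^2$. If $L<d$, then $r=1$ and the first two parts can be merged. If $L\ge kd$, then $r=k$. ∎

**Definition 3** (Dong, Roth and Su 2022). Let $\Phi$ be the standard normal distribution function. Two laws $P,P'$ are *$\mu$-close* if $P'(\mathcal S)\le\Phi(\Phi^{-1}(P(\mathcal S))+\mu)$ for all $\mathcal S$, and the same holds with $P,P'$ exchanged.

We use the following properties from that paper. The laws $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$ are $\|x-x'\|_2/\sigma$-close. Closeness obeys the triangle inequality, and it survives post-processing and mixing over common randomness. Adaptive composition of $\mu_i$-close steps is $(\sum\mu_i^2)^{1/2}$-close. Finally, $\mu$-closeness implies, for $0<\delta'<1$,
$$P'(\mathcal S)\le e^{\mu^2/2+\mu\sqrt{2\log(1/\delta')}}P(\mathcal S)+\delta'.\tag{2}$$

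We also use basic composition, and group privacy: inputs $g$ adjacent steps apart satisfy the DP inequality with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.

Two standard Gaussian estimates are needed (Vershynin 2018). Let $G$ be a standard Gaussian matrix, $g$ a standard Gaussian vector, $T,T'$ fixed matrices, and $q\ge1$. Chevet's inequality with Gaussian concentration gives
$$\|TGT'\|_{L^q}\le\|T\|_F\|T'\|+\|T\|\|T'\|_F+C\sqrt q\,\|T\|\|T'\|.\tag{3}$$
The Hanson–Wright inequality gives
$$\|g^TTg-\operatorname{tr}T\|_{L^q}\le C(\sqrt q\,\|T\|_F+q\|T\|).\tag{4}$$

## 3 Algorithms

Algorithm 1 has one source of noise for each part in Lemma 1(b). Wishart noise hides $\Delta_1$, and Gaussian matrix noise hides $\Delta_2$. The part $\Delta_3$ may have full rank, so we do not hide it at the input. Instead we extract $k$ directions, each maximizing a quadratic form with a random linear term. The noisy matrix $M$ is never published.

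---

**Algorithm 1** Rank-$k$ perturbation

**Require:** symmetric $A$; rank $k$; $L$; noise level $\tau$. Put $\sigma=\tau/\sqrt d$ and $\beta=\tau/d$. All draws are independent.

1. If $L\ge d$, draw $W_1,W_2$ from the Wishart law $W_d(d+1,\frac\beta2I)$ and set $Z_1=W_1-W_2$. Otherwise set $Z_1=0$.
2. If $L<kd$, set $Z_2=\sigma(G+G^T)/2$ for a standard Gaussian $G\in\mathbb R^{d\times d}$. For $i\le k$, draw $\xi_i\sim N(0,\sigma^2I_d)$ and $z_i\sim N(0,\sigma^2)$.
3. If $L\ge kd$, set $Z_2=0$. For $i\le k$, draw $\xi_i\in\mathbb R^d$ with density proportional to $e^{-\|\xi\|_2/\beta}$, and $z_i\sim\mathrm{Lap}(0,\beta)$.
4. Set $Z=Z_1+Z_2$ and $M=A+Z$.
5. For $i=1,\dots,k$:
   - let $P_i$ be the projection onto $\{v_1,\dots,v_{i-1}\}^\perp$, and let $b_i=P_i\xi_i$;
   - let $v_i$ maximize $\frac12v^TMv+b_i^Tv$ over unit vectors in the range of $P_i$;
   - let $w_i=\max\{0,\ v_i^TMv_i+z_i\}$.

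**Ensure:** $v_i$ and $\hat A^{(i)}=\sum_{j\le i}w_jv_jv_j^T$ for $i\le k$.

---

Let $M_i$ be the compression of $M$ to the range of $P_i$. Almost surely, $\|(\omega I-M_i)^{-1}b_i\|_2$ decreases strictly from $\infty$ to $0$ on $\omega>\lambda_1(M_i)$. So there is a unique pair with
$$(\omega_iI-M_i)v_i=b_i,\qquad\|v_i\|_2=1,\qquad\omega_i>\lambda_1(M_i).\tag{5}$$
This $v_i$ is the maximizer in step 5, because it maximizes the strictly concave function $\frac12v^T(M_i-\omega_iI)v+b_i^Tv$. Each round therefore takes one eigendecomposition and one scalar root search. We work in exact real arithmetic.

Algorithm 2 serves all ranks. Put $a_j=2^j\alpha_1$, $k_0=0$, and $k_j=\max\{k\le d:\alpha_k<a_j\}$ for $j\ge1$. Let $J$ be the first index with $k_J=d$. *Block $j$* is the set of ranks $k_{j-1}<k\le k_j$, on which $a_j/2\le\alpha_k<a_j$. Lemma 1(a) gives
$$2^{J-1}\le d,\qquad k_j\ge2k_{j-1}\quad(j<J).\tag{6}$$
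For the second claim, note that $\alpha_{k_j+1}>2\alpha_{k_{j-1}}$ forces $k_j+1>2k_{j-1}$ when $j\ge2$.

Dividing the budget equally among the blocks would lose a logarithmic factor. Two observations avoid this loss. If the spectrum hardly drops across a block, the previous answer can be reused. If it drops in many later blocks, most eigenvalues lie far below the current one, and much more noise can be tolerated.

---

**Algorithm 2** All ranks at once

**Require:** PSD $A$; $\epsilon$; $\delta$. The constant $C_0$ is that of Theorem 1.

1. For $0\le j<J$, compute $y_j=\lambda_{k_j+1}+\mathrm{Lap}(0,2^{j+2}S_1/\epsilon)$. Set $y_J=0$ and $\tilde A^{(0)}=0$.
2. Call block $j$ *active* if $y_{j-1}-y_j\ge3a_j$.
3. For $j=1,\dots,J$:
   - If block $j$ is inactive, set $\tilde A^{(k)}=\tilde A^{(k_{j-1})}$ for every $k$ in it.
   - If it is active, let $t$ be the number of later active blocks, and let $\theta_j=2^{-t/4}/13$. Run Algorithm 1 on $A$ with rank $k_j$ and $\tau=C_0a_j/\theta_j$. Set $\tilde A^{(k)}=\hat A^{(k)}$ for every $k$ in the block.

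**Ensure:** $\tilde A^{(1)},\dots,\tilde A^{(d)}$.

---

## 4 Analysis

### 4.1 Privacy guarantee

We first consider one round of step 5. Its privacy cost depends only on the spectral norm of the change in the matrix, whatever the rank of that change.

**Lemma 2.** Let $M,M'$ be symmetric $n\times n$ matrices with $\|M-M'\|\le h$. Let $v,v'$ be the solutions of (5) for these matrices and a random vector $b$.

(a) If $b$ has a density whose logarithm is $1/\beta$-Lipschitz, then $\Pr[v\in\mathcal S]\le e^{2h/\beta}\Pr[v'\in\mathcal S]$ for all $\mathcal S$.

(b) If $b\sim N(0,\sigma^2I)$, then the laws of $v$ and $v'$ are $Ch/\sigma$-close.

The proof is in Appendix A.

**Theorem 1.** There is a universal $C_0$ such that, for $0<\theta\le1$ and $\tau\ge C_0\alpha_k/\theta$, Algorithm 1 is $(\theta\epsilon,\delta^2)$-DP. In particular, it is $(\epsilon,\delta)$-DP for $\tau=C_0\alpha_k$.

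*Proof.* Write $A'-A=\Delta_1+\Delta_2+\Delta_3$ as in Lemma 1(b), and add the parts one at a time. The algorithm is defined on all symmetric matrices, so the intermediate inputs need not be PSD.

*Adding $\Delta_1$.* This part is present only when $L\ge d$, and then $\beta\ge C_0S_k/(\theta\epsilon)$. The density of $W_1$ is proportional to $e^{-\operatorname{tr}W/\beta}\mathbf 1\{W\succeq0\}$. So for $X\succeq0$, the density of $W_1+X$ is at most $e^{\operatorname{tr}X/\beta}$ times that of $W_1$. We have
$$Z_1+\Delta_1=(W_1+(\Delta_1)_+)-(W_2+(\Delta_1)_-).$$
Thus probabilities grow by a factor at most $e^{\|\Delta_1\|_*/\beta}\le e^{\theta\epsilon/C_0}$.

*The remaining parts when $L\ge kd$.* Here $\Delta_2=0$ and $\|\Delta_3\|\le S_k/k$. Fix $Z$ and the outputs of earlier rounds. Compression does not increase the spectral norm. The density of $b_i$ is a marginal of that of $\xi_i$, so its logarithm is $1/\beta$-Lipschitz. By Lemma 2(a), $v_i$ costs $2\|\Delta_3\|/\beta$. Given $v_i$, the weight $w_i$ costs $\|\Delta_3\|/\beta$. The $k$ rounds cost at most $3S_k/\beta\le3\theta\epsilon/C_0$.

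*The remaining parts when $L<kd$.* Here $r\min\{L,d\}\ge L$, so
$$\sigma\ge C_0\frac{S_k}{\sqrt r}\cdot\frac{\sqrt L}{\theta\epsilon}.$$
Because of $Z_2$, adding $\Delta_2$ gives a $\|\Delta_2\|_F/\sigma$-close law. By Lemma 2(b) and composition over all $v_i$ and $w_i$, adding $\Delta_3$ gives a $C\sqrt k\|\Delta_3\|/\sigma$-close law. The two steps together have $\mu\le C\theta\epsilon/(C_0\sqrt L)$. For large $C_0$, (2) with $\delta'=\delta^2$ bounds their cost by $(\theta\epsilon/2,\delta^2)$. Combining this with the first step proves the theorem. ∎

**Theorem 2.** Algorithm 2 is $(\epsilon,\delta)$-DP.

*Proof.* By Weyl's inequality each eigenvalue has sensitivity at most $S_1$, so step 1 is $(\epsilon/2,0)$-DP. For every outcome of that step, $\sum_j\theta_j\le\frac1{13}\sum_{t\ge0}2^{-t/4}<\frac12$. Also $J\delta^2\le\delta$. Apply Theorem 1 and basic composition. ∎

### 4.2 Utility guarantee

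Consider the first $k$ rounds of Algorithm 1, whose rank parameter may exceed $k$. Put $V=[v_1,\dots,v_k]$, $B=[b_1,\dots,b_k]$, and
$$E=Z+BV^T+VB^T,\qquad\gamma=\|Z\|+2\|B\|+\max_{i\le k}|z_i|.$$
Then $\|E\|\le\gamma$. The next lemma, proved in Appendix B, bounds the magnitude of the noise.

**Lemma 3.** We have $\|\gamma\|_{L^d}\le C\tau$. Moreover, let $k\le m\le d$, and let $T$ be a fixed symmetric matrix with $\|T\|\le1$ and $\|T\|_F^2\le m$. Then $\|TET\|_{L^m}\le C\tau\sqrt{m/d}$.

#### Top-$k$ subspace closeness

Errors do not accumulate over the rounds. The whole run is exact PCA of one perturbed input.

**Theorem 3.** The vectors $v_1,\dots,v_k$ are eigenvectors of $A+E$ for its $k$ largest eigenvalues, in some order.

*Proof.* By (5), $P_iMv_i=\omega_iv_i-b_i$. For $j<i$ it follows that $v_j^TMv_i=v_i^TP_jMv_j=-b_j^Tv_i$. Hence
$$Mv_i=\omega_iv_i-b_i-\sum_{j<i}(b_j^Tv_i)v_j.$$
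Also $BV^Tv_i=b_i$. Since $b_j\perp v_i$ for $j>i$, we have $VB^Tv_i=\sum_{j\le i}(b_j^Tv_i)v_j$. Adding these identities gives
$$(A+E)v_i=(\omega_i+b_i^Tv_i)v_i.$$
Here $b_i^Tv_i=v_i^T(\omega_iI-M_i)v_i>0$. On the orthogonal complement of $V$, the compressions of $A+E$ and $M$ agree. Their largest eigenvalue is at most $\lambda_1(M_i)<\omega_i$ for each $i$. ∎

The usual guarantees for input perturbation therefore apply. By Weyl's inequality, the captured variance satisfies
$$\operatorname{tr}(V^TAV)\ge\lambda_1+\dots+\lambda_k-2k\gamma.\tag{7}$$
If $\lambda_k>\lambda_{k+1}$, the Davis–Kahan theorem puts $VV^T$ within $2\gamma/(\lambda_k-\lambda_{k+1})$ of the true top-$k$ projection in spectral norm. For $\tau=C_0\alpha_k$ we have $\mathbb E\gamma=O(\alpha_k)$.

#### Low rank approximation

The next two theorems determine the minimax error. They are proved in Appendices B and C.

**Theorem 4.** Run Algorithm 1 with rank $k$ and $\tau=C_0\alpha_k$. The output $\hat A^{(k)}$ is PSD and has rank at most $k$. For every PSD $A$ and every unitarily invariant norm $\mathcal E$,
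$$\mathbb E\,\mathcal E(A-\hat A^{(k)})\le\mathcal E(A-A_k)+C\alpha_k\,\mathcal E(I_k).$$

**Theorem 5.** Let $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/d)^2$. Let $\mathcal M$ be $(\epsilon,\delta)$-DP on all PSD matrices in the sense of Definition 1, with outputs of any rank. For every $k\le d$ and every unitarily invariant $\mathcal E$, there is a PSD matrix $A$ of rank at most $k$ with
$$\mathbb E\,\mathcal E(A-\mathcal M(A))\ge c\,\alpha_k\,\mathcal E(I_k).$$

Since $A=A_k$ in Theorem 5, the additive term cannot be improved by allowing a multiplicative factor on $\mathcal E(A-A_k)$.

For spectral adjacency and $\delta=0$, Theorem 4 gives spectral error $\lambda_{k+1}+O(kd/\epsilon)$. This meets the lower bound of Kapralov and Talwar. Compared with Hardt and Price, it removes a factor $\sqrt k$, the logarithms, the dependence on the spectrum and the doubling of the rank. For $\delta>0$ it removes the last three, and Theorem 5 shows that its dependence on $\delta$ is tight.

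#### All ranks at once

**Theorem 6.** Each output $\tilde A^{(k)}$ of Algorithm 2 is PSD and has rank at most $k$. For every PSD $A$,
$$\mathbb E\max_{1\le k\le d}\frac{\|A-\tilde A^{(k)}\|-\lambda_{k+1}}{\alpha_k}\le C.$$

The proof is in Appendix B. An analyst may thus choose $k$ after seeing the release. Up to a constant, the worst-case spectral guarantee is that of the best mechanism that spends its whole budget on that rank.

## 5 Concluding Remarks

Under any unitarily invariant adjacency, and for $\epsilon\le1$ and $\delta\le(\epsilon/d)^2$, the minimax cost of private rank-$k$ approximation depends only on the $k$ largest singular values of a permitted change. Roughly the first $\log(1/\delta)/d$ of them are charged through their sum, and the others through their Euclidean norm. For spectral error, the flexibility of not fixing $k$ costs only a constant factor.

Some questions remain. Algorithm 2 outputs a list of matrices, and we have not shown that they can be taken to be the truncations of a single matrix. Theorem 6 treats only spectral error. We have not optimized the constants or analyzed finite precision.

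# Appendices

## A Proof of privacy guarantee

### A.1 Proof of Lemma 2(a)

Write $K=\omega I-M$. Let $K_v$ be the compression of $K$ to $v^\perp$, and let $K_v^{\dagger}$ be its inverse, extended by zero on $v$. When $n=1$, set $\det K_v=1$.

The map $(\omega,v)\mapsto Kv$ is injective on $(\lambda_1(M),\infty)\times S^{n-1}$, and its image has full measure. Its derivative sends $\partial_\omega$ to $v$ and a tangent vector $u$ to $Ku$. Its Jacobian is therefore $\det K_v$. If $b$ has density $f$, then
$$\Pr[v\in\mathcal S]=\int_{\mathcal S}\int_{\omega>\lambda_1(M)}f(Kv)\det K_v\,d\omega\,dv.$$

Let $M'=M+h\Delta$ with $\|\Delta\|\le1$, and put $\Gamma=I-\Delta$, so that $0\preceq\Gamma\preceq2I$. Then
$$(\omega+h)I-M'=K+h\Gamma\succeq K.$$
In the integral for $M'$, substitute $\omega+h$ for the multiplier and keep only the region $\omega>\lambda_1(M)$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we obtain
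$$\Pr[v'\in\mathcal S]\ge\mathbb E\Big[\mathbf 1_{\mathcal S}(v)\,\frac{f(b+h\Gamma v)}{f(b)}\,\big(1+h\operatorname{tr}(\Gamma K_v^\dagger)\big)\Big].\tag{8}$$
The trace is nonnegative and $\|h\Gamma v\|_2\le2h$. This proves part (a). ∎

### A.2 Proof of Lemma 2(b)

For standard Gaussian noise, the logarithm of the density ratio in (8) can have order $h\sqrt n$. The next lemma shows that the trace term compensates for it.

**Lemma 4.** Let $g\sim N(0,I_n)$, and let $(\omega,v)$ solve (5) for $M$ and $b=g$. For fixed $0\preceq\Gamma\preceq2I$, put
$$Y=g^T\Gamma v-\operatorname{tr}(\Gamma K_v^\dagger).$$
Then $\|Y_+\|_{L^q}\le C\sqrt q$ for all $q\ge1$, uniformly in $M$ and $n$.

*Proof.* It suffices to show $\Pr[Y>C\sqrt q]\le3e^{-q}$ for each integer $q\ge4$. If $n\le q$, this follows from $Y\le2\|g\|_2$. So let $n>q$.

Work in an eigenbasis of $M$, with eigenvalues $\nu_1\ge\dots\ge\nu_n$. Let $\Pi$ project onto the first $q$ coordinates. Put $\rho_j(x)=(x-\nu_j)^{-1}$, and for $x>\nu_{q+1}$ define
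$$D_x=\operatorname{diag}(0,\dots,0,\rho_{q+1}(x),\dots,\rho_n(x)),\qquad\psi(x)=q\|D_x\|^2+\|D_x\|_F^2.$$
The function $\psi$ decreases continuously from $\infty$ to $0$. Define $x_0$ by $\psi(x_0)=25$.

*Step 1: reduction to a quadratic form.* Let $D=D_\omega$. Since $v=\Pi v+Dg$,
$$g^T\Gamma v\le\|\Pi\Gamma g\|_2+g^T\Gamma Dg.$$
Next, $u^TK_v^\dagger u=\max_{y\perp v}(2u^Ty-y^TKy)$ for every $u$. Restricting the maximum to $\Pi y=0$ gives
$$K_v^\dagger\succeq D-\frac{Dvv^TD}{v^TDv},$$
where $v^TDv>0$ almost surely. The subtracted matrix is PSD with trace at most $\|D\|$. Hence
$$Y\le\|\Pi\Gamma g\|_2+2\|D_\omega\|+X(\omega),\qquad X(x)=g^T\Gamma D_xg-\operatorname{tr}(\Gamma D_x).\tag{9}$$
By Gaussian concentration, $\|\Pi\Gamma g\|_2\le5\sqrt q$ except with probability $e^{-q}$.

*Step 2: $\Pr[\omega<x_0]\le e^{-q}$.* We may assume $x_0>\nu_1$. Put $c_j=\rho_{\max\{j,q+1\}}(x_0)^2$. Then $\sum_jc_j=25$ and $qc_j\le25$. If $\omega<x_0$, then
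$$\sum_jc_jg_j^2\le\|(x_0I-M)^{-1}g\|_2^2<1.$$
By concavity, $\log(1+qc_j)\ge(qc_j/25)\log26$. Markov's inequality for $\exp(-\frac q2\sum_jc_jg_j^2)$ bounds the probability by
$$e^{q/2}\prod_j(1+qc_j)^{-1/2}\le(e/26)^{q/2}\le e^{-q}.$$
Outside this event, $\|D_\omega\|\le5/\sqrt q$.

*Step 3: a uniform bound on $X$.* Let $x_0\le x<x'$. The differences $\rho_j(x)-\rho_j(x')=(x'-x)\rho_j(x)\rho_j(x')$, for $j>q$, are nonnegative and largest at $j=q+1$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$,
$$q\|D_x-D_{x'}\|^2+\|D_x-D_{x'}\|_F^2\le\psi(x)-\psi(x').$$
By (4),
$$\|X(x)-X(x')\|_{L^q}\le C\sqrt q\,(\psi(x)-\psi(x'))^{1/2}.$$
Parametrize $X$ by $\psi\in[0,25]$. The resulting process is continuous and vanishes at $0$. At dyadic level $l$ it has $2^l$ increments, each of $L^q$ norm at most $C\sqrt q\,2^{-l/2}$. Summing the largest increment at each level, and using $q\ge4$,
$$\Big\|\sup_{x\ge x_0}|X(x)|\Big\|_{L^q}\le C\sqrt q\sum_{l\ge0}2^{l/q-l/2}\le C\sqrt q.$$
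By Markov's inequality, the supremum is at most $C\sqrt q$ except with probability $e^{-q}$. Substituting the three estimates in (9) finishes the proof. ∎

We now prove Lemma 2(b). By scaling, take $\sigma=1$. Let $P(t)$ be the probability that $v\in\mathcal S$ for the matrix $M+t\Delta$. The density of $v$ is positive on the sphere. So either $P$ is identically $0$ or $1$, and there is nothing to prove, or $0<P(t)<1$ for all $t$.

Apply (8) at $M+t\Delta$, and let $R_h$ be the factor multiplying $\mathbf 1_{\mathcal S}(v)$. For $0<h\le1$ we have $(R_h-1)/h\ge-2\|g\|_2-2$. Together with the same bound for $-\Delta$, this shows that $P$ is Lipschitz. Also $(R_h-1)/h\to-Y$ as $h\downarrow0$. By Fatou's lemma, Hölder's inequality and Lemma 4, at every point of differentiability,
$$P'\ge-\mathbb E[\mathbf 1_{\mathcal S}(v)Y_+]\ge-C\sqrt q\,P^{1-1/q}.$$
Replacing $\Delta$ by $-\Delta$ gives the matching upper bound. Taking $q=\log(e/P)$ yields
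$$|P'|\le CP\sqrt{\log(e/P)}.$$
The complement of $\mathcal S$ gives the same bound with $1-P$ in place of $P$.

For $u\le1/2$, the standard Gaussian tail estimates give $\Phi'(\Phi^{-1}(u))\ge cu\sqrt{\log(e/u)}$. The left side is symmetric about $u=1/2$. Hence $\Phi^{-1}(P(t))$ is $C$-Lipschitz in $t$, which is the claim. ∎

## B Proof of utility guarantee

### B.1 Proof of Lemma 3

We have $\|TET\|\le\|TZ_1T\|+\|TZ_2T\|+2\|TB\|$, and we bound each term in $L^m$.

By (3), $\|TZ_2T\|_{L^m}\le C\sigma\sqrt m$.

Write $W_i=\frac\beta2G_iG_i^T$ with standard Gaussian $d\times(d+1)$ matrices. Put $X=(G_1+G_2)/\sqrt2$ and $Y=(G_1-G_2)/\sqrt2$. These are independent standard Gaussian matrices, and $Z_1=\frac\beta2(XY^T+YX^T)$. Conditionally on $Y$, apply (3) with $T'=Y^TT$. This gives
$$\|TXY^TT\|_{L^m}\le C\sqrt m\,\|Y\|_{L^m}\le C\sqrt{md}.$$
So $\|TZ_1T\|_{L^m}\le C\beta\sqrt{md}$.

Let $\Xi=[\xi_1,\dots,\xi_k]$, and let $\Xi'$ have columns $(2P_i-I)\xi_i$. The reflection $2P_i-I$ is determined before round $i$, and $\xi_i$ is spherically symmetric. Thus $\Xi'$ has the law of $\Xi$. Since $B=(\Xi+\Xi')/2$, we get $\|TB\|_{L^m}\le\|T\Xi\|_{L^m}$.

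For Gaussian $\xi_i$, this is at most $C\sigma\sqrt m$, by (3) and $k\le m$. In the other case, $\xi_i$ has the law of $\beta\chi_ig_i$, where $g_i$ is standard Gaussian and $\chi_i^2$ is an independent chi-square variable with $d+1$ degrees of freedom. Indeed, both have characteristic function $(1+\beta^2\|t\|_2^2)^{-(d+1)/2}$. Since $\|\max_i\chi_i\|_{L^d}\le C\sqrt d$, the bound is then $C\beta\sqrt{md}$.

As $\sigma\sqrt m=\beta\sqrt{md}=\tau\sqrt{m/d}$, the second claim follows. For the first, use the same estimates with $T=I$ and $m=d$, together with $\|\max_i|z_i|\|_{L^d}\le k^{1/d}\|z_1\|_{L^d}\le C\tau$. ∎

### B.2 Proof of Theorem 4

Complete $V$ to an orthogonal matrix $[V,U]$. In this basis,
$$A-\hat A^{(k)}=\begin{pmatrix}F_1&F_2^T\\F_2&U^TAU\end{pmatrix},\qquad\|F_1\|\le3\gamma,\quad\|F_2\|\le\gamma.\tag{10}$$
To see this, note that $F_2=-U^TEV$ by Theorem 3. The off-diagonal part of $F_1$ is that of $-V^TEV$, so its norm is at most $2\gamma$. The diagonal entries $v_i^TAv_i-w_i$ are at most $\gamma$ in absolute value, because $v_i^TAv_i\ge0$.

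With its lower right block replaced by zero, the matrix (10) has rank at most $2k$ and spectral norm at most $4\gamma$. Its $\mathcal E$-norm is at most $8\gamma\,\mathcal E(I_k)$.

Let $e_j=\lambda_j(U^TAU)-\lambda_{k+j}$ for $j\le d-k$. Interlacing gives $e_j\ge0$. Theorem 3 and Weyl's inequality give $e_j\le2\gamma$. By (7), $\sum_je_j\le2k\gamma$. So $(e_j)$ is weakly majorized by $k$ copies of $2\gamma$, and
$$\mathcal E(U^TAU)\le\mathcal E(A-A_k)+2\gamma\,\mathcal E(I_k).$$
Altogether,
$$\mathcal E(A-\hat A^{(k)})\le\mathcal E(A-A_k)+10\gamma\,\mathcal E(I_k).\tag{11}$$
Lemma 3 completes the proof. ∎

### B.3 A bound that depends on the spectrum

For $\eta>0$, put $H_\eta=(\lambda_{k+1}I-A)_++\eta I$. The quantity $\eta\operatorname{tr}H_\eta^{-1}$ lies in $[k,d]$. It is a soft count of the eigenvalues above $\lambda_{k+1}-\eta$. We show that it can replace $d$ in the spectral error.

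**Lemma 5.** Let $k<d$ and $H=H_\eta$. Let $E$ be symmetric with $\|H^{-1/2}EH^{-1/2}\|\le1/4$. Let the columns of $U$ be orthonormal eigenvectors for the $d-k$ smallest eigenvalues of $A+E$. Then $U^TAU\preceq(\lambda_{k+1}+2\eta)I$.

*Proof.* Put $X=A-(\lambda_{k+1}+2\eta)I$ and $D=-U^T(X+E)U$, so that $(X+E)U=-UD$. Since $E\preceq H$ and $\lambda_{k+1}(A+H)=\lambda_{k+1}+\eta$, we have $D\succeq\eta I$. Let $\rho=\|H^{1/2}UD^{-1/2}\|$.

Let $P$ project onto the positive eigenspace of $X$, and let $W=PU$. Then $X_+W+WD=-PEU$. Solving this Sylvester equation gives
$$X_+^{1/2}WD^{-1/2}=-\int_0^\infty X_+^{1/2}e^{-tX_+}\,(PEUD^{-1})\,D^{1/2}e^{-tD}\,dt.$$
Both $\int_0^\infty X_+e^{-2tX_+}dt$ and $\int_0^\infty De^{-2tD}dt$ are at most $I/2$. By Cauchy–Schwarz, the left side has norm at most $\|PEUD^{-1}\|/2$. Since $PH=\eta P$,
$$\|PEUD^{-1}\|\le\sqrt\eta\cdot\tfrac14\cdot\rho\cdot\eta^{-1/2}=\rho/4.$$
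Therefore $U^TX_+U=W^TX_+W\preceq(\rho^2/64)D$.

Now use $X_-\succeq H-\eta I$ and $E\preceq H/4$:
$$D=U^T(X_--X_+-E)U\succeq\tfrac34U^THU-\eta I-\tfrac{\rho^2}{64}D.$$
With $\eta I\preceq D$, this gives $\frac34\rho^2\le2+\rho^2/64$, so $\rho^2\le3$. Finally,
$$U^TXU=-D-U^TEU\preceq-D+\tfrac14U^THU\preceq-\tfrac14D\preceq0.\qquad∎$$

**Lemma 6.** There is a universal $C_1$ with the following property. Let $A$ be PSD, and suppose that $\eta\operatorname{tr}H_\eta^{-1}\le m\le d$ and $C_1\tau\sqrt{m/d}\le\eta$. Then
$$\|A-\hat A^{(k)}\|\le\lambda_{k+1}+3\eta$$
with probability at least $1-2e^{-m}$.

*Proof.* Apply Lemma 3 with $T=\sqrt\eta\,H_\eta^{-1/2}$, followed by Markov's inequality. For large $C_1$, with probability at least $1-2e^{-m}$, we have $\|TET\|\le\eta/4$ and $\gamma\le C\tau$.

Put $\nu=\lambda_{k+1}+2\eta$. By Theorem 3 and Lemma 5, the lower right block of (10), if present, has norm at most $\nu$. Hence
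$$\|A-\hat A^{(k)}\|\le\left\|\begin{pmatrix}3\gamma&\gamma\\\gamma&\nu\end{pmatrix}\right\|\le\nu+\frac{24\gamma^2}{\nu}.$$
The last step uses the bound $\nu+\gamma^2/(\nu-3\gamma)$ when $\gamma\le\nu/6$, and $\nu+4\gamma$ otherwise.

Since $A\succeq0$, we have $H_\eta\preceq\nu I$, so $m\ge d\eta/\nu$. Thus $\tau^2\le\eta\nu/C_1^2$. For large $C_1$, this gives $24\gamma^2/\nu\le\eta$. ∎

### B.4 Proof of Theorem 6

Put $u_j=\lambda_{k_j+1}$, so that $u_J=0$, and put $e(k)=\|A-\tilde A^{(k)}\|-\lambda_{k+1}\ge0$. Let $R$ be the largest of the following numbers:

- $e(k)/a_j$, for $k$ in an active block $j$;
- $2(u_{j-1}-u_j)/a_j$, for an inactive block $j$.

In an inactive block, $e(k)\le e(k_{j-1})+u_{j-1}-u_j$. Since $e(0)=0$ and $a_{j-1}=a_j/2$, induction gives $e(k)\le Ra_j\le2R\alpha_k$ in every block. It remains to prove $\mathbb ER\le C$.

*The eigenvalue estimates.* We have $\epsilon\alpha_1/S_1\ge\sqrt d$. So, except with probability $Je^{-\sqrt d/4}$, all estimates satisfy $|y_j-u_j|\le a_j$. Fix such estimates. Then active blocks have $u_{j-1}-u_j\ge a_j$, and inactive blocks have $u_{j-1}-u_j\le5a_j$.

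*An active block.* Let $k$ lie in an active block $j$ that has $t$ later active blocks. We claim that
$$a_j\operatorname{tr}H_{a_j}^{-1}\le4d\,2^{-t/2}.\tag{12}$$
This is clear for $t=0$. Otherwise let $j^*$ be the $\lceil t/2\rceil$th later active block, so that $j+\lceil t/2\rceil\le j^*\le J-\lfloor t/2\rfloor$. By (6),
$$k_{j^*}\le d\,2^{1-\lfloor t/2\rfloor}\le3d\,2^{-t/2}.$$
For $l>k_{j^*}$,
$$\lambda_l\le u_{j^*}\le u_{j^*-1}-a_{j^*}\le\lambda_{k+1}-a_{j^*}.$$
So the left side of (12) is at most $k_{j^*}+d\,a_j/a_{j^*}$, which proves the claim.

Let $\kappa=\max\{1,(26C_0C_1)^2\}$, $\eta=\kappa a_j$ and $m=\min\{d,\,4\kappa d\,2^{-t/2}\}$. Since $H_\eta\succeq H_{a_j}$, (12) gives $\eta\operatorname{tr}H_\eta^{-1}\le m$. The run uses $\tau=13C_0a_j2^{t/4}$, so
$$C_1\tau\sqrt{m/d}\le26C_0C_1\sqrt\kappa\,a_j\le\eta.$$
Also $m\ge\sqrt d$, because $2^t\le d$ by (6). Lemma 6 gives $e(k)\le3\kappa a_j$, except with probability $2e^{-\sqrt d}$.

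*The expectation.* By a union bound, $R\le C$ outside an event of probability at most $3de^{-\sqrt d/4}$. We control this event with a second moment.

In an active block, (11) bounds all the ratios by $10\gamma/a_j$, with $\gamma$ taken from the whole run. By Lemma 3, this has second moment at most $C\sqrt d$, conditionally on any estimates. In an inactive block, the ratio is at most
$$6+2(|y_{j-1}-u_{j-1}|+|y_j-u_j|)/a_j,$$
which has bounded second moment. So $\mathbb ER^2\le Cd^2$. By Cauchy–Schwarz,
$$\mathbb ER\le C+(Cd^3e^{-\sqrt d/4})^{1/2}\le C.\qquad∎$$

## C Lower bound for low rank approximation

We prove Theorem 5. The idea is to place a sum of independent permitted changes in an off-diagonal block of a rank-$k$ matrix. An accurate output would correlate with the summands more strongly than privacy allows.

*Reductions.* If $k>d/2$, replace $k$ by $\lfloor d/2\rfloor\ge k/3$. This changes $\alpha_k$ and $\mathcal E(I_k)$ by factors of at most 3. So assume $k\le d/2$, and put $m=d-k$.

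We may also assume that $d$ exceeds any fixed constant. For bounded $d$, we have $\alpha_k\mathcal E(I_k)\le CS_1\mathcal E(I_1)/\epsilon$. Compare the inputs $0$ and $\lfloor1/\epsilon\rfloor S_1e_1e_1^T$. By group privacy they satisfy the DP inequality with parameters $(1,e/4)$. On one of them, with constant probability, the error is at least half their distance. This gives the theorem for bounded $d$.

*Parameters.* Let $x$ attain the maximum in (1), and put $s=\|x\|_2$ and $\ell=r\min\{L,d\}$. Then
$$\alpha_k=\frac{s\sqrt{d\ell}}{\epsilon},\qquad x_1^2\le\frac{s^2}r,\qquad\ell\le rd\le kd,\qquad\ell\le2L.$$
Fix a small constant $c_0\le1/8$. Since $\ell\ge\min\{2\log d,d\}$, we may assume $c_0\ell\ge1$. Put
$$n=\lceil kd/\ell\rceil,\qquad g=\lfloor c_0\ell/\epsilon\rfloor,\qquad p=g\epsilon\in[c_0\ell/2,\,c_0\ell].$$
We have $\delta\le(\epsilon/d)e^{-L/2}$. So inputs $g$ steps apart satisfy the DP inequality with parameters $(p,\delta')$, where
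$$\delta'=ge^p\delta\le pe^{p-\ell/4}/d\le1/d.$$

*The random input.* Let $D_1,\dots,D_n$ be independent copies of $D=O_1\operatorname{diag}(x)O_2^T$. Here $O_1$ is a uniform $m\times k$ matrix with orthonormal columns, and $O_2$ is an independent uniform $k\times k$ orthogonal matrix. Put
$$W=\sum_{j=1}^nD_j,\qquad Y=\frac g3W,\qquad A(Y)=\begin{pmatrix}\Lambda I_k&Y^T\\Y&YY^T/\Lambda\end{pmatrix}.$$
The matrix $A(Y)$ is PSD of rank $k$. Subtracting $D_j/3$ from $Y$ changes the two off-diagonal blocks by at most $2/3$ in total $\mathcal N$-norm. All the matrices $Y$ involved lie in a bounded set. So for large fixed $\Lambda$, the lower right block changes by at most $1/3$. Thus $A(Y)$ and $A(Y-\frac g3D_j)$ are at most $g$ adjacent steps apart.

Let $\hat Y$ be the lower left block of $\mathcal M(A(Y))$, and let $Q$ be its polar factor. Then $\|Q\|\le1$ and $\langle Q,\hat Y\rangle=\|\hat Y\|_*$. It follows that
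$$2\|\hat Y-Y\|_*\ge\|Y\|_*-\langle Q,Y\rangle=\frac g3\Big(\|W\|_*-\sum_j\langle Q,D_j\rangle\Big).\tag{13}$$

*The nuclear norm is large.* For any random matrix $X$, Hölder's inequality gives
$$\mathbb E\|X\|_*\ge\frac{(\mathbb E\|X\|_F^2)^{3/2}}{(\mathbb E\operatorname{tr}[(X^TX)^2])^{1/2}}.\tag{14}$$
We have $\mathbb ED=0$, $\mathbb ED^TD=(s^2/k)I$ and $\mathbb EDD^T=(s^2/m)I$. In particular, $\mathbb E\|W\|_F^2=ns^2$.

Expand $\mathbb E\operatorname{tr}[(W^TW)^2]$. The terms with four equal indices contribute $n\sum_ix_i^4\le ns^4/r$. The three pairings of two distinct indices contribute $s^4/k$, $s^4/m$, and
$$\mathbb E\operatorname{tr}[(D_1^TD_2)^2]\le\mathbb E\|D_1^TD_2\|_F^2=s^4/m$$
per ordered pair. All other terms vanish. Since $m\ge k$, $1/r\le d/\ell$ and $n\le2kd/\ell$, (14) gives
$$\mathbb E\|W\|_*\ge\frac{ns}{\sqrt{1/r+3n/k}}\ge ns\sqrt{\frac{\ell}{7d}}.\tag{15}$$

*The correlations are small.* Realize $O_1$ as the polar factor of a standard Gaussian $m\times k$ matrix $G$. It is independent of $G^TG$, so $\mathbb E[G\mid O_1]=\zeta O_1$ with $\zeta=\mathbb E\|G\|_*/k$. Since $\mathbb E\operatorname{tr}[(G^TG)^2]=mk(m+k+1)$, (14) gives $\zeta^2\ge m/3\ge d/6$. By Jensen's inequality, for every fixed $F$,
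$$\mathbb Ee^{\zeta\langle F,O_1\rangle}\le e^{\|F\|_F^2/2}.$$
For fixed $Q'$ with $\|Q'\|\le1$, we have $\langle Q',D\rangle=\langle Q'O_2\operatorname{diag}(x),O_1\rangle$, and $\|Q'O_2\operatorname{diag}(x)\|_F\le s$. Hence, for $y\ge0$,
$$\Pr[\langle Q',D\rangle>y]\le e^{-dy^2/(12s^2)}.$$

Let $Q'$ be computed in the same way as $Q$, but from $\mathcal M(A(Y-\frac g3D_j))$. It is independent of $D_j$. Applying group privacy conditionally on $D_1,\dots,D_n$, and then averaging,
$$\Pr[\langle Q,D_j\rangle>y]\le e^{p-dy^2/(12s^2)}+1/d.$$
Also $\langle Q,D_j\rangle\le\|x\|_1\le s\sqrt k$. Integrating the tail, capped at 1, and using $p\ge1/2$,
$$\mathbb E\langle Q,D_j\rangle\le Cs\sqrt{p/d}+s\sqrt k/d\le Cs\sqrt{c_0\ell/d},\tag{16}$$
where $C$ does not depend on $c_0$.

*Conclusion.* Choose $c_0$ so small that $C\sqrt{c_0}\le1/(2\sqrt7)$ in (16). Then (13), (15) and (16) give
$$\mathbb E\|\hat Y-Y\|_*\ge c\,g\,n\,s\sqrt{\ell/d}\ge c\,\frac\ell\epsilon\cdot\frac{kd}\ell\cdot s\sqrt{\ell/d}=c\,k\,\alpha_k.$$
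The block $\hat Y-Y$ has at most $k$ nonzero singular values. By Ky Fan dominance,
$$\mathcal E\big(\mathcal M(A(Y))-A(Y)\big)\ge\mathcal E(\hat Y-Y)\ge\frac{\mathcal E(I_k)}k\|\hat Y-Y\|_*.$$
The expected error over the random input is therefore at least $c\,\alpha_k\,\mathcal E(I_k)$, and some fixed input $A(Y)$ has expected error at least as large. ∎
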